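# Checkpoint Selection under Finite Training Budgets: A Ridge Law for SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing a learning rate and checkpoint after training can give a very different risk from fixing them in advance, and it can reverse the ranking of two feature normalizations. We determine the risk that this selection attains for least-squares SGD with Gaussian noise, allowing dependent features and any convex quadratic selection criterion. After a burn-in, and up to explicit errors, the selected risk is the optimal value of a ridge regression on the criterion itself. Normalization sets the shape of the penalty, and a log-determinant condition sets its size. A run of $M$ observations gives selection $\log M$ nats, of which features of prevalence $q$ can use $\log(Mq)$. The value does not depend on the noise level. For isotropic targets, SGD checkpoints attain Shannon's distortion-rate bound. The law explains a reversal observed by Larsson (2026) and gives the leading constant in the cost of overfitting a validation set. When the target agrees with the training distribution and rows have equal norms, selection improves the convergence exponent exactly when the criterion has rank below five.

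**Keywords:** Model selection, stochastic gradient descent, feature normalization, rare-subgroup risk

## 1 Introduction

Training produces many predictors, one for each learning rate and checkpoint. We usually keep the one that scores best on a target, such as a validation set or a rare subgroup. Training noise is a cost for any single predictor, but selection can exploit it. Noise scatters the candidates, and selection keeps whichever lands closest to the target.

Larsson (2026) isolates this issue in a two-feature model. That paper determines the best rare-subgroup risks of standardized and unscaled SGD when the rate and stop are fixed before training. It then finds numerically that selection among the realized predictors can reverse the ordering, even with exact population risk, and leaves a theory of selection open. Moment recurrences cannot supply that theory. They give the smallest expected risk, whereas selection takes a minimum over many strongly dependent iterates.

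Our main result, Theorem 3.1, computes this minimum. Its simplest case has no rare features. Suppose that training has true coefficient $\beta^*$ and divides the features by a scaling matrix $S$. Let the target risk be $\frac12(\beta-\beta_T)^\top Q(\beta-\beta_T)$. After a burn-in, the best realized risk among $M$ iterates, with the rate also selected, is

$$
\min_\beta\Big\{\tfrac12(\beta-\beta_T)^\top Q(\beta-\beta_T)+\tfrac p2\|S(\beta-\beta^*)\|^2\Big\},
$$

where $p$ solves

$$
\tfrac12\log\det\big(I+p^{-1}S^{-1}QS^{-1}\big)=(1+o(1))\log M .
$$

Selection thus fits the target, although no gradient of the target is ever computed. The noise level and training covariance disappear from the answer, but the normalization remains. With rare features, the answer is again a ridge value, and rarer features receive penalties at least as large.

We use the law to explain the reversal. With a fitted intercept, selected unscaled training drives rare-subgroup risk to zero before seeing one rare observation. Standardized training cannot do so (Corollary 3.3). We also show that selection moves the predictor by exactly as much as it improves the criterion, which gives the cost of selecting on a noisy validation set (Corollary 4.1).

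Theorem 3.4 treats the complementary case of a target that agrees with training. Fixed tuning then gives risk $M^{-1+o(1)}$. Selection gives exponents $3$, $2$, and $4/3$ for criteria of rank two, three, and four. From rank five onward, the exponent stays at one.

**Relation to prior work.** Gulrajani and Lopez-Paz (2021) and Idrissi et al. (2022) show empirically that model selection strongly affects comparisons of out-of-distribution and worst-group accuracy. Chang et al. (2026) measure the gains from checkpoint selection in fine-tuning. Russo and Zou (2016) bound selection bias by the information that selection uses. Such bounds do not say how much a particular training run delivers.

The closest mathematical results concern independent candidates. Best-of-$N$ selection acts as an exponential tilt with relative entropy $\log N$ (Dembo and Kontoyiannis, 2002; Yang et al., 2024). Harbuzova et al. (2026, Section 3.2) analyze an optimally scaled codebook of independent Gaussian vectors under a weighted quadratic loss. The formula above, and the optimal variance in (4), coincide with theirs. We prove that SGD iterates realize this formula at finite learning rates, and we find the formula that replaces it when features have different prevalences.

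The nested entropy constraints in our proof follow the generalized random energy model (Derrida and Gardner, 1986; Bolthausen and Kistler, 2012). Gaussian descriptions of SGD usually rely on small-rate approximations (Mandt et al., 2017), which do not control events of probability $1/M$. We instead use a covariance form of the energy identity for least mean squares (Hassibi et al., 1996).

## 2 Scaling, training noise, and selected risk

Observations are independent, with $y=x^\top\beta^*+\varepsilon$ and $x\in\mathbb R^d$. The noise $\varepsilon\sim N(0,\sigma^2)$ is independent of $x$, and $\sigma>0$.

**Scaling and the training run.** Put $z=S^{-1}x$ and $\theta^*=S\beta^*$, and assume $K_-\le\|z\|^2\le K$. We call the vectors $z_k$ rows. SGD starts at zero, uses a constant rate $\eta$, and takes one fresh observation per update. Its error in the scaled coordinates satisfies

$$
e_k=(I-\eta z_kz_k^\top)e_{k-1}+\eta\varepsilon_kz_k,\qquad e_0=-\theta^* .
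$$

All rates use the same $M$ observations. Write $L=\log M$ and $H=\mathrm E\,zz^\top$.

**The selection criterion.** We select by a function

$$
R(e)=\tfrac12(e-\delta)^\top A(e-\delta),\qquad A\succeq0,\quad A\ne0 . \tag{1}
$$

The target risk in the introduction has $A=S^{-1}QS^{-1}$ and $\delta=S(\beta_T-\beta^*)$. Conditional on an independent validation set, the validation loss also has this form, up to a constant. We place no further restriction on $A$ or $\delta$.

**The law of the iterates.** For $0<\eta<2/K$, define

$$
v=\frac{\eta\sigma^2}{2-\eta K},\qquad
\chi=1+\frac{v(K-K_-)}{\sigma^2},\qquad
\Phi_{k,l}=(I-\eta z_kz_k^\top)\cdots(I-\eta z_{l+1}z_{l+1}^\top).
$$

Every factor in $\Phi_{k,l}$ has norm at most one. Write $\gamma_v=N(0,vI)$ in any dimension.

**Lemma 2.1.** *Given the rows, $e_k-\Phi_{k,l}e_l$ is a centered Gaussian vector independent of $e_0,\dots,e_l$. Its covariance lies between $(v/\chi)(I-\Phi_{k,l}\Phi_{k,l}^\top)$ and $v(I-\Phi_{k,l}\Phi_{k,l}^\top)$.*

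*Proof.* The noise added at step $t$ has covariance

$$
\eta^2\sigma^2z_tz_t^\top=v_t\{I-(I-\eta z_tz_t^\top)^2\},\qquad v_t=\frac{\eta\sigma^2}{2-\eta\|z_t\|^2}\in[v/\chi,v].
$$

It contributes $v_t(\Phi_{k,t}\Phi_{k,t}^\top-\Phi_{k,t-1}\Phi_{k,t-1}^\top)$ at time $k$. These differences are positive semidefinite and telescope. ∎

For rows of equal norm, $\gamma_v$ is therefore exactly stationary, whatever the dependence between features.

**Prevalence classes.** In some orthonormal basis, split the coordinates into $\ell$ blocks with nominal prevalences $q_1<\dots<q_\ell=1$. Let $V_i$ be the span of blocks $i,\dots,\ell$, with projection $\Pi_i$, and put $V_{\ell+1}=\{0\}$. Fix

$$
\kappa\ge\max\{L,\,d,\,K,\,\sigma^2,\,\sigma^{-2},\,\|\theta^*\|\}
$$

and assume, for every applicable $i$,

$$
\Pr(z\notin V_{i+1})\le\kappa q_i,\qquad
\mathrm E[zz^\top\mathbf 1\{z\in V_i\}]\succeq\frac{q_i}{\kappa}\Pi_i,\qquad
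q_i\le\kappa^{-7}q_{i+1}. \tag{2}
$$

The first condition says that the first $i$ blocks are usually absent. The second says that rows without rarer features identify the remaining coefficients. The third separates the classes. For $\ell=1$, the only requirement is $H\succeq I/\kappa$. An example with several classes consists of independent centered balanced binary features and indicators for the rare levels of an independent categorical variable.

Call a rate *admissible* if $\eta\ge1/\kappa$ and $2-\eta K\ge1/\kappa$. Put $t_i=\lceil\kappa^5/q_i\rceil$. For a grid $\mathcal G$ of at most $\kappa$ admissible rates, the *selected risk* is

$$
\widehat R=\min_{\eta\in\mathcal G}\ \min_{t_1\le k\le M}R(e_k).
$$

Proposition 3.2 treats the stops before $t_1$.

## 3 Selected risks and the preferred scaling

### 3.1 The ridge law

Let $p_1\ge\dots\ge p_\ell>0$ be penalties, and let $P$ be the diagonal matrix equal to $p_i$ on block $i$. A subscript $\ge i$ denotes the principal submatrix on $V_i$. Define

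$$
F(p)=\min_u\Big\{R(u)+\tfrac12u^\top Pu\Big\},\qquad
J_i(p)=\tfrac12\log\det\big(I+P_{\ge i}^{-1}A_{\ge i}\big),\qquad J_{\ell+1}=0 .
$$

For budgets $\mathbf L=(L_1,\dots,L_\ell)$, with $L_0=0$, put

$$
G(p,\mathbf L)=\sum_{i=1}^\ell p_i\big\{(J_i-J_{i+1})-(L_i-L_{i-1})\big\}.
$$

The values for a fixed rate and a selected rate are, respectively,

$$
D(v,\mathbf L)=\sup_p\{F(p)+vG(p,\mathbf L)\},\qquad
\mathcal R(\mathbf L)=\sup\{F(p):G(p,\mathbf L)\ge0\}. \tag{3}
$$

Both suprema run over ordered penalties. The notation $\mathbf L\pm\Delta$ shifts each of $L_1,\dots,L_\ell$.

**Theorem 3.1 (Ridge law).** *Assume (2). Put $L_i=\log(Mq_i)$, let $\bar\chi$ be the largest value of $\chi$ on $\mathcal G$, and set*

$$
\Delta=C_\ell\big\{\log\kappa+L^{3/4}+(\bar\chi-1)(d+L)\big\},
$$

*where $C_\ell$ is a sufficiently large constant depending only on $\ell$. If $L_1>2\Delta$, the following hold with probability at least $1-1/\kappa$.*

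1. *For every $\eta\in\mathcal G$,*
$$
D(v,\mathbf L+\Delta)\le\min_{t_1\le k\le M}R(e_k)\le D(v,\mathbf L-\Delta).
$$

2. *We have $\widehat R\ge\mathcal R(\mathbf L+\Delta)$. Suppose also that $v^*$ minimizes $D(\cdot,\mathbf L-2\Delta)$ and that some rate in $\mathcal G$ has $(1-\Delta/L)v^*\le v\le v^*$. Then*
$$
\mathcal R(\mathbf L+\Delta)\le\widehat R\le\mathcal R(\mathbf L-2\Delta).
$$

With one class, $\mathcal R(L)=F(p)$, where $J_1(p)=L$. Differentiating in $p$ gives the optimal variance at this budget:

$$
v^*=\frac{\|(A+pI)^{-1}A\delta\|^2}{\operatorname{tr}\{A(A+pI)^{-1}\}}. \tag{4}
$$

With two classes, a criterion involving only the common block gives the same formula with budget $\log M$. A criterion involving only the rare block gives it with budget $\log(Mq_1)$. In general, the determinants account for how far common coefficients can compensate for rare ones.

**Size of the error.** For rows of equal norm, $\bar\chi=1$, so $\Delta=o(\log M)$ whenever $\kappa=M^{o(1)}$. The dimension may be fixed, comparable to $\log M$, or much larger.

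For unequal norms, take $A=I$ as an illustration. Then $v^*=\|\delta\|^2(1-M^{-2/d})/d$. On a grid with $v=O(v^*)$, the last term of $\Delta$ is $O\{L\|\delta\|^2(K-K_-)/(\sigma^2d)\}$. For bounded $\|\delta\|/\sigma$, it is $o(L)$ whenever $K-K_-=o(d)$, as for sparse rows.

**Proof outline.** The first $i$ blocks change only about $Mq_i$ times during training. A union bound therefore prevents them from reaching any region of Gaussian probability much below $e^{-L_i}$. An algebraic identity turns these $\ell$ restrictions into the lower bound. Conversely, common blocks are resampled many times between changes to rarer blocks. A second-moment argument then shows that there are no other restrictions. The variance $v$ enters (3) linearly, so selecting the rate turns it into a Lagrange multiplier and leaves only a ridge value. Appendix A gives the proof.

### 3.2 Scaling and early stops

Take one class and a diagonal $Q\succ0$, and let $S=\operatorname{diag}(s_j)$. With $w_j=Q_{jj}(\beta_{T,j}-\beta_j^*)^2$ and $a_j=Q_{jj}/(ps_j^2)$, the law reads

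$$
\mathcal R=\frac12\sum_j\frac{w_j}{1+a_j},\qquad \sum_j\log(1+a_j)=2\log M .
$$

Standardizing for the target, $s_j^2\propto Q_{jj}$, gives $\mathcal R=M^{-2/d}R(0)$ for every shift. Any other scaling has some $1+a_j<M^{2/d}$, and so has a larger worst-case ratio $\mathcal R/R(0)$.

No training method can do substantially better. If $A=I$ and $\delta$ is an isotropic centered Gaussian vector, any $N$ candidates built independently of $\delta$ satisfy $\mathrm E\min R\ge N^{-2/d}\,\mathrm ER(0)$. This is Shannon's distortion-rate bound (Cover and Thomas, 2006, Chapter 10). The iterates of plain SGD attain it, up to an error $O(\Delta)$ in $\log N$.

For well-conditioned designs in high dimension, the early stops add only what fixed tuning already achieves.

**Proposition 3.2 (All stops).** *Let $\ell=1$, $d\to\infty$, $\kappa=d^{O(1)}$, and $M\ge t_1$. Suppose that the norms of $H^{\pm1},A,\delta,\theta^*,\sigma^{\pm1}$ and the sub-Gaussian norm of $z$ are bounded. Suppose that $\max_{\mathcal G}v=O(1/d)$ and $\min_{\mathcal G}v=o(1/d)$. Let $R^*=\min_{\eta\in\mathcal G,\,k\le M}\mathrm ER(e_k)$. Then*

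$$
\min_{\eta\in\mathcal G,\ 0\le k\le M}R(e_k)=\min\{R^*,\widehat R\}+o_P(1).
$$

### 3.3 Why selection favors unscaled training

Consider the model of Larsson (2026) with a fitted, unscaled intercept and Gaussian noise. It has $m$ balanced binary features and one binary feature of prevalence $q$, all independent and centered at their population means. Let $\widehat R_U$ and $\widehat R_S$ be the infima of the realized rare-subgroup risk under unscaled and standardized training. Here the infima cover every $\eta\ge0$ and every $k\le M$.

**Corollary 3.3.** *Let $q\to0$, $Mq\to\tau\in(0,\infty)$, and $m=o(\log M)$. Fix $\sigma>0$ and the rare coefficient $\beta_R^*\ne0$, and keep the common coefficients bounded in norm. Then*

$$
\mathrm E\widehat R_U\to0,\qquad
\mathrm E\widehat R_S\ge\tfrac12(1-q)^{M+2}(\beta_R^*)^2\to\tfrac12e^{-\tau}(\beta_R^*)^2 .
$$

*Proof.* Order the coordinates as intercept, common features, and rare feature. A standardized row without the rare feature has the form $(1,\ast,-\sqrt{q/(1-q)})$. It is orthogonal to the mean row of the rare subgroup, $(1,0,\sqrt{(1-q)/q})$. With probability $(1-q)^M$, the rare feature never occurs, so every candidate has mean prediction zero on that subgroup. The true mean is $(1-q)\beta_R^*$, and Jensen's inequality gives the second claim.

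With probability tending to one, the first $M'=\lfloor M/L\rfloor$ rows lack the rare feature. Condition on this event. The unscaled rows $(1,\ast,-q)$ then span a subspace of dimension $m+1$ that contains the iterates. They have equal squared norm $K=1+q^2+m/4$ and second moment at least $I/4$. On this subspace, the rare risk has the form (1), with

$$
A=\operatorname{diag}\big(1+o(1),\,I_m/4\big),\qquad \delta=(\beta_R^*+o(1),\,0).
$$

Apply Theorem 3.1 with cap $M'$, $\ell=1$, $\kappa=L^2$, and $\eta=1/K$, so that $v=\sigma^2/K$ and $\Delta=o(L)$. Put $c=M^{-1/(m+1)}$. The law $N(\delta,cvI)$ has relative entropy at most $L/2+O(m)$ with respect to $\gamma_v$, and mean risk at most $\sigma^2c$. Lemma A.1 gives $\widehat R_U\le\sigma^2c\to0$ with probability tending to one. Finally, $\widehat R_U$ never exceeds the bounded initial risk. ∎

Unscaled training therefore wins after selection at every nonzero rare signal, positive noise level, and rescaled budget. At the parameters of Larsson's example, $q=0.02$, $M=204$, and $\beta_R^*=1$, the lower bound for standardization is $0.0078$. The reported selected risks are $0.0175$ for standardized and $0.0011$ for unscaled training.

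### 3.4 A critical rank when there is no shift

When $\delta=0$, the best rates are polynomially small, and the dependence between nearby rates and stops determines the answer. We now allow a continuum of rates.

**Theorem 3.4 (Critical rank).** *Fix a model with $\|z\|^2=K$ and $H\succ0$. Fix $0<\bar\eta<2/K$ and a criterion with $\delta=0$ and $\operatorname{rank}A=r$. Let*

$$
\widehat R_0=\min\{R(e_k):\ 0<\eta\le\bar\eta,\ k\le M,\ k\eta\ge\log^2M\}.
$$

*As $M\to\infty$, if $r=1$, then $\widehat R_0=0$ with probability tending to one. Otherwise $-\log\widehat R_0/\log M\to\alpha_r$ in probability, where*

$$
\alpha_2=3,\qquad\alpha_3=2,\qquad\alpha_4=\tfrac43,\qquad\alpha_r=1\quad(r\ge5).
$$

These rates do not contradict statistical lower bounds, because selection uses the exact risk.

**Why the threshold is five.** The iterate is smooth in $\log\eta$ and diffusive in time, so the candidates locally form a set of dimension $1+2=3$. At rate $\eta$, they have spread $\sqrt\eta$ and form about $M\eta$ independent pieces. For $r>3$, this suggests a best risk of $\eta(M\eta)^{-2/(r-3)}$. Raising the rate helps exactly when $r<5$. Appendix B proves the theorem, including the limit imposed by discrete time.

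## 4 From exact risk to validation selection

A validation loss has a nonzero $\delta$ even without distribution shift, because its own minimizer is noisy. Selection fits this spurious shift just as it fits a real one. Let $\widehat e$ attain $\widehat R$, and put $g_\pm=R(0)-\mathcal R(\mathbf L\pm2\Delta)$.

**Corollary 4.1 (Gain equals displacement).** *Consider problems satisfying all hypotheses of Theorem 3.1(2), with $M\to\infty$ and $g_-/g_+\to1$. Then*

$$
R(0)-R(\widehat e)=(1+o_P(1))g_+,\qquad \tfrac12\widehat e^\top A\widehat e=(1+o_P(1))g_+ .
$$

*Proof.* The first claim restates the theorem. Put $a=\frac12\widehat e^\top A\widehat e$ and $b=\widehat e^\top A\delta$. The upper bound gives $b\ge a+g_-$. Replacing $\delta$ by $c\delta$, for fixed $c>0$, multiplies $F$ by $c^2$ and leaves $G$ unchanged. The lower bound for this new criterion applies to $\widehat e$ and gives $a-cb+c^2g_+\ge0$. Hence

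$$
(1-c)a\ge c(1-c)g_+-c(g_+-g_-).
$$

Take $c$ just below and just above one. ∎

For an example, take $d\to\infty$ independent uniform $\pm1$ features, fixed $\sigma$, and bounded $\|\theta^*\|$. Select on $n$ validation observations from the training distribution, where $n/d\to\infty$ and $\log n=o(\log M)$. Then $\|A-I\|=o_P(1)$ and $R(0)=(1+o_P(1))\sigma^2d/(2n)$. Use $\kappa=(nL)^4$ and a grid covering the admissible values of $v$ with ratio $1-1/L$. By (4), the hypotheses hold with probability tending to one. The selected predictor has excess test risk

$$
(1+o_P(1))\,\frac{\sigma^2d}{2n}\big(1-M^{-2/d}\big).
$$

This risk increases with the training budget. It is asymptotic to $\sigma^2(\log M)/n$ when $d\gg\log M$. When $d\ll\log M$, selection performs like discarding the training data and fitting the validation set by least squares.

## 5 Discussion

Selection is a second fitting procedure. Its penalty comes from the normalization, and its capacity comes from the logarithm of how often each class of features occurs. A scaling can therefore win a comparison because it lets training noise move in a useful direction, even when training has learned nothing about the target.

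The results concern squared loss, Gaussian noise, fresh observations, and constant rates. Theorem 3.1 uses a finite rate grid, a burn-in, and separated prevalence classes, and its error terms are not optimized. Standardizing a polynomially rare feature makes $K$ too large for it to be sharp, which is why Corollary 3.3 treats that case directly. Non-Gaussian noise, a continuum of prevalences, and early stops with several classes remain open.

## Appendix A Proof of the ridge law

Constants $c,C$ depend only on $\ell$, and $C_\ell$ is chosen last. The hypothesis $L_1>2\Delta$ makes $M$ larger than any prescribed constant and any prescribed power of $\kappa$. It also gives $\bar\chi\le2$. Admissibility and (2) give $\kappa^{-2}/2\le v\le2\kappa^3$. We prove part 1 for one rate with failure probability at most $\kappa^{-2}$. A union bound then covers the grid.

### A.1 An identity and its dual

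Write $u_i$ for block $i$ of a vector $u$. Fix ordered penalties $p$. Completing squares, starting from the last block, gives

$$
R(u)+\tfrac12u^\top Pu=F(p)+\tfrac12\sum_i(u_i-m_i)^\top B_i(u_i-m_i).
$$

Here $m_i$ is affine in $u_{<i}$, and $B_i\succ0$ is the Schur complement of $(A+P)_{\ge i+1}$ in $(A+P)_{\ge i}$. Thus $\frac12\log\det(B_i/p_i)=J_i-J_{i+1}$.

Let $\pi^p$ be the Gaussian law under which $u_i$, given $u_{<i}$, is $N(m_i,vp_iB_i^{-1})$. Its conditional log density relative to $\gamma_v$ is

$$
\lambda_i(u)=J_i-J_{i+1}-\frac{(u_i-m_i)^\top B_i(u_i-m_i)}{2vp_i}+\frac{\|u_i\|^2}{2v}.
$$

Multiplying by $vp_i$ and summing gives, for every $u$,

$$
R(u)+v\sum_ip_i\lambda_i(u)=F(p)+v\sum_ip_i(J_i-J_{i+1}). \tag{5}
$$

**Lemma A.1.** *For any positive budgets,*

$$
D(v,\mathbf L)=\min\big\{\mathrm E_\pi R:\ \pi\text{ Gaussian},\ \mathrm{KL}(\pi_{\le i}\|\gamma_v)\le L_i\text{ for all }i\big\},
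$$

*where $\pi_{\le i}$ is the marginal on the first $i$ blocks. Moreover, $\inf_{v>0}D(v,\mathbf L)=\mathcal R(\mathbf L)$.*

*Proof.* The program is convex in the mean and covariance of $\pi$. Its feasible set is compact, and $\gamma_v$ is strictly feasible, so strong duality holds. Write the multipliers as $v(p_i-p_{i+1})\ge0$, with $p_{\ell+1}=0$. The dual function is finite and concave, so restricting to $p_\ell>0$ does not change its supremum. By the chain rule and (5), the Lagrangian equals

$$
F(p)+vG(p,\mathbf L)+v\sum_ip_i\,\mathrm E_\pi\mathrm{KL}\big(\pi(u_i\mid u_{<i})\,\|\,\pi^p(u_i\mid u_{<i})\big).
$$

Its minimum is $F+vG$, attained at $\pi^p$. This proves the first claim.

As a dual function, $F+vG$ is concave in $p$ for every $v>0$. Hence both $F$ and $G$ are concave. Since $A\ne0$, we have $G>0$ when all penalties are equal and small. Strong duality for maximizing $F$ subject to $G\ge0$ now gives $\mathcal R=\min_{v\ge0}D(v,\mathbf L)$. The function $D$ is finite and convex in $v\ge0$, so its infimum over $v>0$ is the same. ∎

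### A.2 Forgetting the past

For $u\in V_i$, admissibility and (2) give

$$
\mathrm E\big[\|(I-\eta zz^\top)u\|^2\mid z\in V_i\big]\le(1-\kappa^{-3}q_i)\|u\|^2 .
$$

Conditional on the last $t_i$ rows lying in $V_i$, we therefore have

$$
\mathrm E\|\Phi_{k,k-t_i}\Pi_i\|_F^2\le de^{-\kappa^2}\le M^{-20}. \tag{6}
$$

The conditioning event is certain for $i=1$. For $i>1$, it fails with probability at most $t_i\kappa q_{i-1}\le2/\kappa$. Call a time $k\ge t_1$ *good* if, for every $i$, the last $t_i$ rows lie in $V_i$ and $\|\Phi_{k,k-t_i}\Pi_i\|\le M^{-5}$. Each such time is good with probability at least $0.9$.

Define

$$
\mathcal B=\{u:\|u\|^2\le4000\,v(d+L)\},\qquad\Gamma=C\{1+(\bar\chi-1)(d+L)\}.
$$

**Lemma A.2.** *Suppose that rows $l+1,\dots,k$ lie in $V_i$, that $\|\Phi_{k,l}\Pi_i\|\le M^{-5}$, and that $\|e_l\|\le M$. Then the first $i-1$ blocks of $e_k$ equal those of $e_l$. Given the rows and $e_0,\dots,e_l$, the density of $\Pi_ie_k$ relative to $\gamma_v$ lies in $[e^{-\Gamma},e^\Gamma]$ on $\mathcal B\cap V_i$.*

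*Proof.* These updates fix $V_i^\perp$ and act autonomously on $V_i$. By Lemma 2.1, $\Pi_ie_k\sim N(\mu,\Sigma)$, where $\|\mu\|\le M^{-4}$ and $(1-M^{-10})(v/\chi)I\preceq\Sigma\preceq vI$. The log density ratio at $u$ is

$$
\tfrac12\log\det(v\Sigma^{-1})-\tfrac12u^\top(\Sigma^{-1}-v^{-1}I)u+u^\top\Sigma^{-1}\mu-\tfrac12\mu^\top\Sigma^{-1}\mu .
$$

On $\mathcal B$, the first two terms are $O\{1+(\chi-1)(d+L)\}$. The last two are $O(1)$. ∎

### A.3 The lower bound

Fix $p$, and put $\Lambda_i=\lambda_1+\dots+\lambda_i$. This is the log density of $\pi^p_{\le i}$ relative to $\gamma_v$. It depends only on the first $i$ blocks, and Markov's inequality gives $\gamma_v(\Lambda_i>s)\le e^{-s}$.

By (6) with $i=1$, we have $\|\Phi_{k,0}\|\le M^{-5}$ for all $k\ge t_1$, except with probability $M^{-10}$. Given such rows, Lemma 2.1 and the Gaussian norm bound place all these iterates in $\mathcal B$, except with probability $M^{-2}$. Lemma A.2 gives

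$$
\Pr\big(\Lambda_i(e_k)>L_i+\Delta,\ e_k\in\mathcal B\mid\text{rows}\big)\le e^{\Gamma-L_i-\Delta}.
$$

The value $\Lambda_i(e_k)$ changes only when $z_k\notin V_{i+1}$. It suffices to check those times and $t_1$. They are determined by the rows, and their expected number is at most $1+\kappa Mq_i\le2\kappa e^{L_i}$. Therefore

$$
\Lambda_i(e_k)\le L_i+\Delta\qquad\text{for all }i\text{ and all }t_1\le k\le M,
$$

except with probability $2\ell\kappa e^{\Gamma-\Delta}+2M^{-2}\le\kappa^{-2}/2$.

Because the penalties are ordered, summation by parts gives

$$
\sum_ip_i\lambda_i(e_k)=\sum_i(p_i-p_{i+1})\Lambda_i(e_k)\le\sum_i(p_i-p_{i+1})(L_i+\Delta).
$$

Substitution in (5) yields $R(e_k)\ge F(p)+vG(p,\mathbf L+\Delta)$ for all these $k$. The failure bound does not depend on $p$. Letting the deterministic right side increase to its supremum proves the lower bound.

### A.4 The upper bound

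**A set worth hitting.** Let $N(\sqrt v\,w,v\Omega_0)$ attain the minimum in Lemma A.1 at budgets $\mathbf L-\Delta$. The eigenvalues $\omega_j$ of $\Omega_0$ satisfy

$$
\|w\|^2+\sum_j(\omega_j-1-\log\omega_j)\le2L .
$$

Hence all are at most $CL$, and at most $C\sqrt L$ exceed $\sqrt L$. Since $s\le2+2(s-1-\log s)$, we also have $\|w\|^2+\operatorname{tr}\Omega_0\le4(d+L)$.

Cap the eigenvalues at $\sqrt L$ to obtain $\Omega$, and put $\pi=N(\sqrt v\,w,v\Omega)$. Then $\mathrm E_\pi R\le D(v,\mathbf L-\Delta)$. Also $\Omega_0/(CL)\preceq\Omega\preceq\Omega_0$, and the difference has rank at most $C\sqrt L$. These properties pass to principal submatrices. Each marginal relative entropy therefore increases by at most $C\sqrt L\log L\le\Delta/4$.

Now let $\Lambda_i$ be the log density of $\pi_{\le i}$ relative to $\gamma_v$. Its mean under $\pi$ is at most $L_i-3\Delta/4$. The inequality $(s-1)^2\le2\max(1,s)(s-1-\log s)$ gives

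$$
\operatorname{Var}_\pi\Lambda_i=w_{\le i}^\top\Omega_{\le i}w_{\le i}+\tfrac12\|\Omega_{\le i}-I\|_F^2\le CL^{3/2}.
$$

Put $L_i'=L_i-\Delta/2$ for $i\ge1$ and $L_0'=0$. Define

$$
\mathcal S=\mathcal B\cap\{R\le\mathrm E_\pi R\}\cap\bigcap_{i=1}^\ell\{\Lambda_i\le L_i'\}.
$$

Gaussian hypercontractivity gives $\mathrm EX^4\le81(\mathrm EX^2)^2$ for the centered quadratic $X=R-\mathrm E_\pi R$. Hölder's inequality gives $\mathrm EX^-=\mathrm E|X|/2\ge\|X\|_2/18$, so $\pi(X\le0)\ge1/324$. Markov's inequality gives $\pi(\mathcal B^c)\le1/1000$. By Chebyshev's inequality, the remaining conditions together fail with probability at most $1/1000$. Thus $\pi(\mathcal S)\ge1/1000$. It remains to show that SGD visits $\mathcal S$.

**Hitting it in one epoch.** Divide the run into epochs of length $T=\lfloor Me^{-\Delta/4}\rfloor$. Since $L_1>2\Delta$, we have $T\ge2t_1$. Condition on the past at the start of an epoch, and suppose that the error there has norm at most $M/2$.

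With probability at least $0.8$, at least half the times in the second half of the epoch are good. Condition also on rows with this property. Let $N\ge T/5$ be the number of these good times, and sum over them:

$$
Z=\sum_kf(e_k),\qquad f=e^{\Lambda_\ell}\mathbf 1_{\mathcal S}\le M .
$$

By Lemma 2.1, the error exceeds norm $M$ during the epoch with probability at most $e^{-M}$. This event contributes at most $M^4e^{-M}$ to either of the first two moments of $Z$, which we absorb into the constants.

Lemma A.2 with $i=1$ gives $ce^{-\Gamma}\le\mathrm Ef(e_k)\le Ce^\Gamma$. For general $i$, integrating $e^{\Lambda_\ell}$ over $V_i$ against $\gamma_v$ gives $e^{\Lambda_{i-1}}$, where $\Lambda_0=0$. Since $f$ vanishes when $\Lambda_{i-1}>L'_{i-1}$, the same lemma gives

$$
\mathrm E\big[f(e_k)\mid e_0,\dots,e_{k-t_i}\big]\le e^{\Gamma+L'_{i-1}}\qquad\text{when }\|e_{k-t_i}\|\le M .
$$

For good times $l\le k$, use this bound with the smallest $i$ such that $k-l\ge t_i$. If there is no such $i$, use $f\le e^{L'_\ell}$. This yields

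$$
\mathrm EZ^2\le Ce^{2\Gamma}N\Big(N+\sum_{i=1}^\ell t_ie^{L_i'}\Big).
$$

Each $t_ie^{L_i'}$ is at most $2\kappa^5Me^{-\Delta/2}\le N$. Consequently,

$$
\Pr(Z>0)\ge\frac{(\mathrm EZ)^2}{\mathrm EZ^2}\ge ce^{-4\Gamma}.
$$

**Repetition.** There are at least $e^{\Delta/4}/2$ epochs. All start with error norm at most $M/2$, except with probability $e^{-M}$. Since $e^{\Delta/4-4\Gamma}\ge\kappa$, the probability that every epoch misses $\mathcal S$ is at most $e^{-c\kappa}+e^{-M}\le\kappa^{-2}/2$. This completes part 1.

### A.5 Selecting the rate

The lower bound in part 2 follows from part 1 and Lemma A.1. For the upper bound, let $N(u,v^*\Omega)$ attain $D(v^*,\mathbf L-2\Delta)=\mathcal R(\mathbf L-2\Delta)$, and let $v$ be the stated grid value. The law $N(u,v\Omega)$ has no larger mean risk. Its marginal relative entropies with respect to $\gamma_v$ are at most

$$
\frac{v^*}{v}(L_i-2\Delta)\le\frac{L_i-2\Delta}{1-\Delta/L}\le L_i-\Delta .
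$$

Hence $D(v,\mathbf L-\Delta)\le\mathcal R(\mathbf L-2\Delta)$, and part 1 completes the proof of Theorem 3.1. ∎

### A.6 Early stops

We prove Proposition 3.2, allowing constants to depend on its bounds. Put $R_{\rm flow}=\inf_{t\ge0}R(-e^{-tH}\theta^*)$. Every grid rate is $O(1/d)$, and $\mathrm Ee_k=-(I-\eta H)^k\theta^*$ is within $O(\eta)$ of $-e^{-k\eta H}\theta^*$. Jensen's inequality gives $R^*\ge R_{\rm flow}-o(1)$.

The fluctuation is the martingale sum

$$
e_k-\mathrm Ee_k=\eta\sum_{t\le k}(I-\eta H)^{k-t}\big\{\varepsilon_tz_t-(z_tz_t^\top-H)e_{t-1}\big\}.
$$

Lemma 2.1 and $dv=O(1)$ bound every fixed moment of $\|e_t\|$. For deterministic $w$ and fixed $s\ge2$, Burkholder's inequality therefore gives

$$
\|w^\top(e_k-\mathrm Ee_k)\|_{L^s}\le C_s\sqrt\eta\,\|w\|. \tag{7}
$$

Take $w=\nabla R(\mathrm Ee_k)$, which is bounded. There are $d^{O(1)}$ pairs $(\eta,k)$ with $k<t_1$. For $s$ large, a union bound and convexity show that all of them satisfy $R(e_k)\ge R_{\rm flow}-o_P(1)$.

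At the smallest rate, (7) gives $\mathrm E\|e_k-\mathrm Ee_k\|^2=O(d\eta)=o(1)$. The times $k\eta$ with $k<t_1$ have vanishing mesh and cover an interval whose length diverges. Some deterministic early stop thus has risk $R_{\rm flow}+o(1)$, both in mean and in probability. Both $R^*$ and the best early risk therefore equal $R_{\rm flow}+o_P(1)$. ∎

## Appendix B Proof of the critical-rank theorem

Constants may depend on the fixed model. We write $\omega$ for a constant times a power of $L$, which may change between lines. Let $\Pi$ project onto the range of $A$, so that $R(e)\asymp\|\Pi e\|^2$.

### B.1 An exact field over rates and stops

Put $\zeta=1/\eta-K/2$, so that $v=\sigma^2/(2\zeta)\asymp\eta$. For two rates,

$$
I-(I-\eta zz^\top)(I-\eta'zz^\top)=\eta\eta'(\zeta+\zeta')zz^\top .
$$

Run the same recursion from $\tilde e_0(\zeta)=\sigma\int_0^\infty e^{-\zeta t}\,dW_t$, where $W$ is an independent Brownian motion in $\mathbb R^d$. By the identity and induction, $\tilde e_k(\zeta)$ and $\tilde e_k(\zeta')$ have conditional cross-covariance $\sigma^2I/(\zeta+\zeta')$ for every $k$.

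Set $h=\log\zeta$ and $Y_k(h)=\tilde e_k/\sqrt v$. Given the rows, $Y$ is a centered Gaussian field with

$$
\mathrm E\big[Y_k(h)Y_l(h')^\top\big]=\operatorname{sech}\Big(\frac{h-h'}2\Big)\Phi_{k,l}(\eta),\qquad k\ge l. \tag{8}
$$

At a fixed stop, each coordinate is the smooth stationary process familiar from random polynomials (Dembo et al., 2002).

Candidates have $\eta\ge1/M$, so $h$ ranges over an interval of length $O(L)$. Gaussian concentration for suprema gives $\|Y_k\|,\|\partial_hY_k\|\le\omega$ for all $k\le M$ and all such $h$, with probability tending to one.

As in (6), $\mathrm E\|\Phi_{k,0}\|_F^2\le de^{-ck\eta}$. Also $\|\partial_\eta\Phi_{k,0}\|\le MK$. A union bound over rates of mesh $M^{-12}$ gives $\|\Phi_{k,0}\|\le M^{-10}$ for every candidate, with probability tending to one. Hence $\|e_k-\tilde e_k\|\le M^{-9}$, and we may work with $\tilde e$.

If $r=1$, the scalar process $\Pi Y_M$ is ergodic and is observed on an interval of diverging length. With probability tending to one, it takes values above $1$ and below $-1$. Then $\Pi e_M$ changes sign and vanishes at some rate. From now on, take $r\ge2$ and fix a small $a>0$.

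### B.2 No candidate is better

Put $\rho^2=M^{-\alpha_r-a}$. Consider a unit interval of $h$, on which $\eta\asymp\eta_0\ge1/M$, and put $\epsilon=\rho/\sqrt{\eta_0}\le1$. Take a net with mesh $\epsilon$ in $h$ and mesh $\lceil\epsilon^2/\eta_0\rceil$ in time. It has at most $C\epsilon^{-1}\min\{M,M\eta_0/\epsilon^2\}$ points.

Since $\|I-\Phi_{k,l}\|\le K\eta(k-l)$, equation (8) gives $\|Y_k-Y_l\|\le\omega\sqrt{\eta_0(k-l)}$ at all net rates and all times, with probability tending to one. A candidate with $R\le\rho^2$ therefore forces $\|\Pi Y\|\le\omega\epsilon$ at a net point. The probability of such a point is at most

$$
\omega\Psi,\qquad\Psi=\min\{M\epsilon^{r-1},\ M\eta_0\epsilon^{r-3}\}.
$$

We bound $\Psi$ in three cases.

- For $r=2,3$, the first term and $\eta_0\ge1/M$ give $\Psi\le M^{-a/2}$.
- For $r=4$, a weighted geometric mean gives $\Psi\le(M\epsilon^3)^{1/4}(M\eta_0\epsilon)^{3/4}=M\rho^{3/2}=M^{-3a/4}$.
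- For $r\ge5$, the second term gives $\Psi\le M\rho^2=M^{-a}$.

Summing over the $O(L)$ intervals proves $\widehat R_0\ge M^{-\alpha_r-a}$ with probability tending to one.

### B.3 Some candidate attains the exponent

For $r\ge5$, take $k=M$ and $\eta=L^2/M$. For $r\le4$, put

$$
\epsilon=M^{-1/(r-1)+a},\qquad
\eta_0=\begin{cases}M^{-1+a},&r=2,3,\\ M^{-2/3},&r=4.\end{cases}
$$

Then $\eta_0\epsilon^2\le M^{-\alpha_r+3a}$. Let $\mathcal H$ be a unit interval of $h$ on which $\eta\asymp\eta_0$. It suffices to show that

$$
Z=\sum_{M/2<k\le M}\int_{\mathcal H}\mathbf 1\{\|\Pi Y_k(h)\|\le\epsilon\}\,dh
$$

is positive with probability tending to one.

Put $n=\lceil L^2\rceil$. By Hoeffding's inequality, with probability tending to one, every $n$ consecutive rows satisfy $\sum zz^\top\succeq cnI$. Condition on such rows. The corresponding product is $I-\eta\sum zz^\top+O(n^2\eta^2)$, which has norm at most $1-cn\eta_0$ because $n\eta_0\to0$. Hence $\|\Phi_{k,l}\|\le e^{-c\eta_0(k-l)}$ whenever $k-l\ge n$.

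We have $\mathrm EZ\asymp M\epsilon^r$. By (8), the conditional covariance of $\Pi Y_k(h)$ given $\Pi Y_l(h')$ is at least

$$
\big\{1-\operatorname{sech}^2((h-h')/2)\,\|\Phi_{k,l}\|^2\big\}I .
$$

For lags $j=k-l$ above $j_*=L^2/\eta_0$, this is $(1-o(1))I$. Bounding the conditional density by its maximum shows that these pairs contribute at most $(1+o(1))(\mathrm EZ)^2$ to $\mathrm EZ^2$.

Write $s=h-h'$. The covariance is at least $cs^2I$ for all lags, and at least $(s^2+\eta_0j)I/\omega$ for $n\le j\le j_*$. Integrating the resulting small-ball bounds over $s$ shows that the remaining pairs contribute at most

$$
\omega\,\mathrm EZ\,\Big[\epsilon+\sum_{1\le j\le j_*}\min\big\{\epsilon,\ \epsilon^r(\eta_0j)^{-(r-1)/2}\big\}\Big].
$$

The sum is at most $\omega\epsilon^r/\eta_0$ for $r=2,3$, and at most $C\epsilon^3/\eta_0$ for $r=4$. With our choices of $\epsilon$ and $\eta_0$, the bracket is at most $\omega M^{-a}\,M\epsilon^r$ in every case. Thus $\mathrm EZ^2=(1+o(1))(\mathrm EZ)^2$, and $\Pr(Z>0)\to1$. Letting $a$ decrease to zero proves Theorem 3.4. ∎
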